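\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lst}{\leq_{\mathrm{st}}}

\begin{document}

\title{On the Delay Costs that Guarantee Two-Threshold Routing between
Highest-Bidder-First and FIFO Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When customers with linear delay costs choose between a
highest-bidder-first server and a fixed-price FIFO server, two thresholds
describe the equilibrium. We determine how far this extends, for
non-preemptive servers of equal speed and single-crossing delay costs of at
most polynomial growth. A smooth cost guarantees two thresholds in every
such system if and only if it has the form $u(\beta)g(w)+v(w)$, where
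$\beta$ is the type and $w$ is the wait. Every other smooth cost produces
arbitrarily many thresholds, at any given ratio $\rho\leq1$ of arrival rate
to service rate, for a suitable exponential service time, price and type
distribution. For exponential service the bound $\rho\leq1$ is sharp. We
also characterize, up to boundary cases, all routing functions that
single-crossing costs can produce.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two workshops build the same item to order and work at the same speed. One
posts a price and fills its orders as they come. The other takes bids and,
whenever it is free, starts on the order with the largest bid. Buyers see
neither backlog. If each day of waiting costs a buyer the same amount, then
only the mean lead time matters to her, and the market splits in a simple
way. Buyers of moderate urgency pay the posted price and the others bid.
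However, the lead times of the two workshops are random in different ways.
A buyer who discounts the future, or who suffers disproportionately from a
long delay, cares about this difference. We ask for which buyers the simple
split survives, and what can take its place.

Formally, a Poisson stream of customers is shared by two non-preemptive
servers of equal speed. The first follows the highest-bidder-first (HBF)
rule, and the second is a FIFO server with admission price $c$. A customer
of type $\beta$ who waits for a time $w$ incurs the cost $C(\beta,w)$. We
keep the usual single-crossing assumption, namely that any additional wait
is more costly to a higher type. Each customer selects a server and a bid to
minimize her payment plus her expected delay cost, and we study the
resulting Wardrop equilibrium.

The HBF queue is due to Kleinrock \cite{Kleinrock67}, and its equilibrium
bids were found by Lui \cite{Lui85} and by Glazer and Hassin
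\cite{Glazer86}. A free FIFO server was placed next to it in
\cite{Bodas14}. Bodas and Manjunath \cite{Bodas16} put a price on the FIFO
server and, for $C(\beta,w)=\beta w$, exhibited an equilibrium in which this
server is used by the types between two thresholds. Gao, Iyer and Topaloglu
\cite{Gao19} proved existence, uniqueness and the same structure in a
related model of two competing firms. Abhishek, Kash and Key
\cite{Abhishek12} treated an uncongested fixed-price service. Delay costs
are linear in all these works. Nonlinear costs have been studied for a
priority auction with no rival queue. Af\`eche and Mendelson \cite{Afeche04}
combine a multiplicative and an additive delay cost, and Kittsteiner and
Moldovanu \cite{Kittsteiner05} consider convex and concave costs with
privately known processing times. We know of no earlier work that determines
which costs give two thresholds.

Our main result is such a characterization. Call a cost \emph{separable} if
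\begin{equation}
\label{eq:sep}
C(\beta,w)=u(\beta)g(w)+v(w).
\end{equation}
The linear cost and the cost structure of \cite{Afeche04} are of this form,
and the two-threshold property extends to it with little effort. We prove
that, among smooth single-crossing costs of at most polynomial growth, it
extends no further. Take any such cost that is not separable, and any ratio
$\rho\leq1$ of the arrival rate to the rate of one server. Then there are an
exponential service time, a positive price and an interval of types with the
following property. Every Borel subset of the interval with positive measure
is the set of FIFO users in the unique equilibrium, for some type
distribution. The worst-case number of thresholds is therefore either two or
unbounded. The load bound is sharp for exponential service: at every
$\rho\in(1,2)$, some non-separable cost does guarantee two thresholds.

We then fix the system and let the cost vary. Customers who can be placed
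in an HBF position that is stochastically faster or slower than the FIFO
queue, at the top or the bottom of the population, must bid. Apart from
boundary cases, we show that single crossing implies nothing else about the
routing. With lognormal service times and a majority at the FIFO server,
these two groups are empty.

Section~\ref{sec:prelims} sets up the model and the equilibrium conditions.
The costs are characterized in Section~\ref{sec:costs} and the routing
functions in Section~\ref{sec:routing}, which ends with an example. We close
with a short discussion.

\section{Notation and Preliminaries}
\label{sec:prelims}

The system is that of \cite{Bodas16}. Arrivals are Poisson with rate
$\lambda$, the queues are unobservable, and nobody balks. Service times are
positive, i.i.d.\ and independent of the types. Their distribution $G$ is
the same at both servers, with mean $1/\mu$ and all moments finite. We write
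$\rho=\lambda/\mu\in(0,2)$. The FIFO price is $c>0$. Bids are nonnegative,
and equal bids are served in order of arrival.

Costs are defined for $\beta$ in an interval $I$. The type distribution $F$
is supported on some $[a,b]\subseteq I$ and has a positive density $f$
there. We charge the cost on the time spent in the queue. For the linear
cost this is equivalent to charging it on the sojourn time, as in
\cite{Bodas16}. Put
\[
g_\beta(w)=\frac{\partial C}{\partial\beta}(\beta,w).
\]
We call $C$ \emph{admissible} if the following hold.
\begin{enumerate}
\item $C(\beta,0)=0$, and $C(\beta,\cdot)$ is nondecreasing.
\item Each $g_\beta$ is strictly increasing (single crossing).
\item $C(\beta,w)$ and $g_\beta(w)$ are jointly continuous. They are bounded
in absolute value by a polynomial in $w$, uniformly for $\beta$ in compact
sets.
\end{enumerate}
An admissible cost is \emph{smooth} if $\partial^2C/\partial\beta^2$ exists
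and also satisfies the third condition. Note that $C$ is separable exactly
when the functions $g_\beta$ are all proportional to one another.

A routing function $p:[a,b]\to[0,1]$ gives the probability that each type
uses the FIFO server. We identify routing functions that agree almost
everywhere. The FIFO load is $\rho_2=\rho\int p\,dF$ and the HBF load is
$\rho_1=\rho-\rho_2$. Together with a bidding function $X(\beta)$, the
routing $p$ is an \emph{equilibrium} if $\rho_1,\rho_2<1$ and almost every
type uses only options of least expected total cost. It is a
\emph{two-threshold} routing if it is the indicator of an interval. The
interval may be empty or contain an endpoint of $[a,b]$.

We need the distributions of the waiting times. The \emph{position} of an
HBF customer is the load $x\in[0,\rho_1]$ of those who outbid her. Let
$W_1(x)$ be her waiting time when the load of customers tied with her is
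zero, and let $W_2$ be the FIFO waiting time. Let $R_1,R_2,\dots$ be
independent residual service times, with density $\mu(1-G(t))$. Let
$V_x=R_1+\dots+R_{N_x}$, where $N_x\geq1$ is independent of the $R_i$ and
$\Prob(N_x>n)=x^n$. Finally, let $T_x(v)$ be the time taken to empty an
independent $M/G/1$ queue with load $x$ and initial work $v$. In
distribution,
\begin{equation}
\label{eq:waits}
W_1(x)=\begin{cases}T_x(V_x)&\text{with probability }\rho_1,\\
0&\text{otherwise,}\end{cases}
\qquad
W_2=\begin{cases}V_{\rho_2}&\text{with probability }\rho_2,\\
0&\text{otherwise.}\end{cases}
\end{equation}
The second identity is the Pollaczek--Khinchine formula. The first restates
the classical transform for non-preemptive priorities
\cite[Ch.~3]{Kleinrock76}, which here reads
\[
\E e^{-sW_1(x)}=\frac{1-\rho_1+(\rho_1-x)r}{1-xr}
=1-\rho_1+\rho_1\frac{(1-x)r}{1-xr},
\]
where $r=\E e^{-\sigma R_1}$ and $\sigma$ is defined by
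$\E e^{-sT_x(v)}=e^{-\sigma v}$. These waiting times have all moments finite
because $G$ does. We write $\lst$ for the usual stochastic order.

\begin{lemma}
\label{lem:waits}
$W_1(x)$ is stochastically nondecreasing in $x$ and $\rho_1$, and so is
$W_2$ in $\rho_2$. Further, let $\rho_1>0$, and let $g$ be continuous,
strictly increasing and polynomially bounded, with $g(0)=0$.
\begin{enumerate}
\item $\E g(W_1(x))$ is continuous in $x$, and its difference quotients are
bounded below by a positive constant. Also, $\E g(W_2)$ is strictly
increasing in $\rho_2$.
\item If $\rho_2\leq\rho_1$, then $W_2\lst W_1(\rho_1)$ and
$\E g(W_2)<\E g(W_1(\rho_1))$. If $\rho_2\geq\rho_1$, then
$\E g(W_1(0))<\E g(W_2)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take $N_x=\min\{n\geq1:\zeta>x^n\}$ for a single uniform variable $\zeta$,
and obtain the arrivals for every $T_x$ by thinning one Poisson process of
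rate $\mu$. Then $V_x$ and $T_x(V_x)$ are pathwise nondecreasing in $x$,
which gives the stochastic monotonicity. They are almost surely constant
near any given $x$, so continuity follows by dominated convergence.

Let $x<x'$. Suppose that $x<\zeta\leq x'$ and that the Poisson process has
no point in $[0,R_1]$. Then $T_x(V_x)=R_1$ and
$T_{x'}(V_{x'})\geq R_1+R_2$. Hence
\[
\E g(W_1(x'))-\E g(W_1(x))\geq
(x'-x)\,\rho_1\,\E\big[e^{-\mu R_1}\big(g(R_1+R_2)-g(R_1)\big)\big].
\]
The remaining claims follow from \eqref{eq:waits}, because
$T_x(V_x)\geq V_x\geq R_1=T_0(V_0)$, and for $x>0$ each inequality is strict
with positive probability.
\end{IEEEproof}

For exponential service there are explicit formulas. When $\mu=1$, the busy
period at load $x\in(0,1)$ has mean $1/(1-x)$ and density
$\int e^{-rt}(2\pi x)^{-1}\sqrt{4x-(1+x-r)^2}\,dr$, the integral being over
$(1-\sqrt x)^2\leq r\leq(1+\sqrt x)^2$; see \cite{Abate88}. The variable
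$T_x(V_x)$ is the residual busy period, since $V_x$ is the stationary
workload of a busy server. Integrating the density twice and rescaling time,
we obtain
\begin{equation}
\label{eq:tails}
\Prob(W_1(x)>t)=\rho_1\E e^{-\mu Z_xt},\qquad
\Prob(W_2>t)=\rho_2e^{-\mu(1-\rho_2)t}.
\end{equation}
Here $Z_0=1$, and for $x>0$ the variable $Z_x$ has the density
\begin{equation}
\label{eq:Z}
\frac{(1-x)\sqrt{4x-(1+x-r)^2}}{2\pi xr^2},\qquad
(1-\sqrt x)^2\leq r\leq(1+\sqrt x)^2 .
\end{equation}
It satisfies $\E Z_x=1-x$ and $\E Z_x^{-2}=(1+x)/(1-x)^4$.

We turn to the equilibrium conditions. For given loads define
\[
\Gamma(\beta,x)=\E g_\beta(W_1(x))-\E g_\beta(W_2).
\]
The coupling above shows that $\Gamma$ is jointly continuous, and it is
strictly increasing in $x$. For a routing function $p$ with these loads,
define
\begin{align}
x_p(\beta)&=\rho\int_\beta^b(1-p)\,dF,\nonumber\\
\Delta(\beta)&=\E C(a,W_1(\rho_1))-\E C(a,W_2)-c
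+\int_a^\beta\Gamma(s,x_p(s))\,ds.\label{eq:Delta}
\end{align}
The next lemma shows that $\Delta(\beta)$ is the amount that type $\beta$
saves by using the FIFO server. Its proof is the standard envelope argument
for priority auctions, as in \cite{Lui85,Glazer86,Abhishek12}.

\begin{lemma}
\label{lem:eq}
Let $C$ be admissible. A routing function $p$ with $\rho_1,\rho_2<1$ is an
equilibrium routing if and only if, for almost every $\beta$,
\begin{equation}
\label{eq:wardrop}
\Delta(\beta)>0\Rightarrow p(\beta)=1,\qquad
\Delta(\beta)<0\Rightarrow p(\beta)=0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $H(\beta,x)=\E C(\beta,W_1(x))$. Its derivative in the type is
$h(\beta,x)=\E g_\beta(W_1(x))$. Put
\[
U(\beta)=H(a,\rho_1)+\int_a^\beta h(s,x_p(s))\,ds,
\]
so that $\Delta(\beta)=U(\beta)-c-\E C(\beta,W_2)$. It suffices to prove two
facts. In an equilibrium with routing $p$, the least cost of type $\beta$ at
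the HBF server is $U(\beta)$. For any $p$, there are mutually optimal bids
that give this cost. Both facts are trivial if $\rho_1=0$, so let
$\rho_1>0$.

In an equilibrium, no bid is made by a positive load of customers. Otherwise
any of them with $\beta>a$ could overtake the rest, and gain a fixed
positive amount, by an arbitrarily small raise. A bid $B$ therefore buys a
position $n(B)$ that is continuous and nonincreasing in $B$, with
$n(0)=\rho_1$. In particular, every type has an optimal bid.

Let $B$ and $B'$ be optimal for types $\beta<\beta'$. If $B>B'$, then
$n(B)<n(B')$. Adding the two optimality inequalities then contradicts the
strict monotonicity of $h$ in $x$. So $B\leq B'$, and every optimal bid of
type $\beta$ buys the position $x_p(\beta)$. The least cost of type $a$ is
thus $H(a,\rho_1)$. The increase in the least cost from $\beta$ to $\beta'$
lies between the values of $H(\beta',x)-H(\beta,x)$ at $x=x_p(\beta')$ and
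at $x=x_p(\beta)$. Hence the least cost has derivative
$h(\beta,x_p(\beta))$ and equals $U$.

For the second fact, set $X(\beta)=U(\beta)-H(\beta,x_p(\beta))$. For all
$\beta$ and $\beta'$,
\begin{equation}
\label{eq:IC}
X(\beta')+H(\beta,x_p(\beta'))-U(\beta)
=\int_\beta^{\beta'}\big[h(s,x_p(s))-h(s,x_p(\beta'))\big]ds\geq0 .
\end{equation}
For $\beta<\beta'$, this shows that $X(\beta')-X(\beta)$ is positive if
$x_p(\beta')<x_p(\beta)$, and zero otherwise. So the bid $X(\beta')$ does
buy the position $x_p(\beta')$. Since $X$ is continuous and $X(a)=0$, every
bid in $[0,X(b)]$ has this form, and larger bids buy nothing more. By
\eqref{eq:IC}, the bid $X(\beta)$ is optimal for type $\beta$.
\end{IEEEproof}

Our constructions do not rely on a choice among several equilibria, as the
following lemma shows. For linear costs, compare the uniqueness theorem of
\cite{Gao19}.

\begin{lemma}
\label{lem:unique}
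For an admissible cost there is at most one equilibrium routing.
\end{lemma}
\begin{IEEEproof}
Let $p$ and $\tilde p$ be equilibrium routings with
$\rho_2\geq\tilde\rho_2$. Put $D=\Delta-\tilde\Delta$ and
$y=x_p-x_{\tilde p}$. Then $y(b)=0$ and $y'=\rho f(p-\tilde p)$. By
\eqref{eq:wardrop}, $Dy'\geq0$ almost everywhere.

Suppose that $\rho_2>\tilde\rho_2$. Then $y(a)=\rho_1-\tilde\rho_1<0$. Let
$\beta^*$ be the first zero of $y$. Lemma~\ref{lem:waits} gives $D(a)\leq0$,
and $D'<0$ on $[a,\beta^*)$. So $D<0$ and $y'\leq0$ almost everywhere on
$(a,\beta^*)$. This gives $y(\beta^*)<0$, a contradiction.

The loads are therefore equal. Hence $y(a)=0$, and $D'$ has the same sign as
$y$. Now $(Dy)'\geq D'y\geq0$, while $Dy$ vanishes at $a$ and $b$. It
follows that $y\equiv0$, and so $p=\tilde p$.
\end{IEEEproof}

\section{Characterizing the Two-Threshold Delay Costs}
\label{sec:costs}

Fix loads with $\rho_1>0$. Let $\xi(\beta)$ be the root of
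$\Gamma(\beta,\cdot)$ in $[0,\rho_1]$. If there is no root, set
$\xi(\beta)=0$ when $\Gamma(\beta,\cdot)$ is positive and
$\xi(\beta)=\rho_1$ when it is negative. The function $\xi$ is continuous on
$I$ and does not depend on $F$ or $c$. At the position $\xi(\beta)$, the
expected costs at the two servers grow with the type at the same rate. Such
a comparison of slopes is familiar from screening with type-dependent
outside options \cite{Jullien00}. Our first two lemmas show that the number
of thresholds is governed by the direction in which $\xi$ moves.

\begin{lemma}
\label{lem:up}
Let $C$ be admissible and let $p$ be an equilibrium routing with
$\rho_1>0$. If $\xi$ is nondecreasing at the loads of $p$, then $p$ is a
two-threshold routing.
\end{lemma}
\begin{IEEEproof}
The function $x_p-\xi$ is nonincreasing. So $[a,b]$ splits into three
consecutive intervals, possibly empty, on which it is positive, zero and
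negative. On the first, $\Delta$ is strictly increasing, so $p$ is $0$ up to
some point and $1$ after it. On the second, the nonincreasing function $x_p$
equals the nondecreasing function $\xi$. Hence $x_p$ is constant there and
$p=1$. On the third, $\Delta$ is strictly decreasing, so $p$ is $1$ up to
some point and $0$ after it.
\end{IEEEproof}

\begin{lemma}
\label{lem:down}
Let $C$ be admissible and $0<\rho_2\leq\rho_1<1$. Suppose that on $[a,b]$
the function $\xi$ is continuously differentiable, with $0<\xi<\rho_1$ and
$\xi'<0$. Let $J=[\beta_1,\beta_2]\subset(a,b)$. Then there is a price $c>0$
with the following property. For every Borel set $A\subseteq J$ of Lebesgue
measure $|A|>0$, there is a density $f$ on $[a,b]$, bounded away from $0$
and $\infty$, whose equilibrium routing is
\begin{equation}
\label{eq:pA}
p(\beta)=\frac{\one_A(\beta)}{1+|A|\,|\xi'(\beta)|/\rho_2}.
\end{equation}
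The bidders with types in $J$ have load $\xi(\beta_1)-\xi(\beta_2)$.
\end{lemma}
\begin{IEEEproof}
Define $f$ by
\[
\rho f=-\xi'+\frac{\rho_1-\xi(a)}{\beta_1-a}\one_{[a,\beta_1)}
+\frac{\xi(b)}{b-\beta_2}\one_{(\beta_2,b]}+\frac{\rho_2}{|A|}\one_A .
\]
The first three terms together integrate to $\rho_1$, and the last to
$\rho_2$. So $f$ is a probability density. The routing \eqref{eq:pA} sends
exactly the last term to the FIFO server. Therefore $x_p$ does not depend on
$A$, and
\[
x_p>\xi\ \text{ on }[a,\beta_1),\qquad x_p=\xi\ \text{ on }J,\qquad
x_p<\xi\ \text{ on }(\beta_2,b].
\]
Thus $\Delta$ increases strictly up to $\beta_1$, is constant on $J$, and
then decreases strictly. Take
\begin{equation}
\label{eq:price}
c=\E C(a,W_1(\rho_1))-\E C(a,W_2)+\int_a^{\beta_1}\Gamma(s,x_p(s))\,ds .
\end{equation}
This is positive, since the integrand is positive and
$W_2\lst W_1(\rho_1)$. At this price $\Delta=0$ on $J$ and $\Delta<0$
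elsewhere, so \eqref{eq:wardrop} holds.
\end{IEEEproof}

One might hope that some condition weaker than separability, such as an
ordering of the types by their aversion to risk, keeps $\xi$ nondecreasing.
The next lemma is the key step, and it rules this out. We compare two types
in two situations, one at the front of the HBF queue and one at equal loads.
A minimum principle then shows that the two resulting inequalities are
compatible only for a separable cost.

\begin{lemma}
\label{lem:rigid}
Let $C$ be admissible, let service be exponential, and fix $\rho\in(0,1]$.
Suppose that $\xi$ is nondecreasing on $I$ for every $\mu>0$ and every
$\rho_2\in(0,\rho/2]$, with $\rho_1=\rho-\rho_2$. Then $C$ is separable.
\end{lemma}
\begin{IEEEproof}
All these loads are less than one because $\rho\leq1$. For $z>0$ let
$L_\beta(z)=\int_0^\infty e^{-zt}\,dg_\beta(t)$. This function is positive,
analytic and strictly decreasing, and it tends to $0$ as $z\to\infty$. By
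\eqref{eq:tails},
\begin{equation}
\label{eq:GammaL}
\Gamma(\beta,x)=\rho_1\E L_\beta(\mu Z_x)-\rho_2L_\beta(\mu(1-\rho_2)).
\end{equation}
Fix two types $\beta_1<\beta_2$. Write $L_i=L_{\beta_i}$ and $q=L_2/L_1$.

\emph{Step 1: for every $z>0$ there is $z'\in(z,2z)$ with
$q(z')\leq q(z)$.}
Let $\rho_2$ vary and take $\mu=z/(1-\rho_2)$. Then
\[
\Gamma(\beta_i,0)=(\rho-\rho_2)L_i\Big(\frac{z}{1-\rho_2}\Big)-\rho_2L_i(z).
\]
The right side is continuous and strictly decreasing in $\rho_2$. It is
positive at $0$ and negative at $\rho/2$. Let $y\in(0,\rho/2)$ be its zero
for $i=1$, and put $z'=z/(1-y)\in(z,2z)$. For $\rho_2\in(y,\rho/2]$ we have
$\Gamma(\beta_1,0)<0$. Hence $\xi(\beta_2)\geq\xi(\beta_1)>0$, and so
$\Gamma(\beta_2,0)<0$. Letting $\rho_2\downarrow y$ gives
\[
(\rho-y)L_2(z')\leq yL_2(z),\qquad(\rho-y)L_1(z')=yL_1(z).
\]
Dividing the first relation by the second proves the claim.

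\emph{Step 2: for every $z>0$ there is a random variable $Y$, with a density
on a compact subinterval of $(0,\infty)$, such that}
\begin{equation}
\label{eq:mean}
\E L_1(Y)=L_1(z),\qquad\E L_2(Y)\leq L_2(z).
\end{equation}
Take $\rho_1=\rho_2=\rho/2$ and $\mu=z/(1-\rho_2)$. By
Lemma~\ref{lem:waits}, $\Gamma(\beta,0)<0<\Gamma(\beta,\rho_1)$, so
$\xi(\beta)$ is an interior root for every $\beta$. Let $x=\xi(\beta_1)$.
Since $x\leq\xi(\beta_2)$, we have
$\Gamma(\beta_1,x)=0\geq\Gamma(\beta_2,x)$. By \eqref{eq:GammaL}, the
variable $Y=\mu Z_x$ satisfies \eqref{eq:mean}.

\emph{Step 3: $q$ is constant.}
Let $k$ be the minimum of $q$ on $[1,2]$. For $z_0\in(0,1)$, consider the
largest minimizer of $q$ on $[z_0,2]$. It exceeds $1$, since otherwise
Step~1 would give a larger one. Hence $q\geq k$ on all of $(0,2]$.

Put $\Psi=L_2-kL_1$. This function is nonnegative on $(0,2]$, vanishes
somewhere in $[1,2]$, and tends to $0$ at infinity. It therefore attains its
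minimum over $(0,\infty)$, say at $z$. By \eqref{eq:mean},
$\E\Psi(Y)\leq\Psi(z)$, so $\Psi(Y)=\Psi(z)$ almost surely. As $Y$ has a
density and $\Psi$ is analytic, $\Psi$ is constant, and hence zero.

By uniqueness of Laplace transforms, $g_{\beta_2}=kg_{\beta_1}$. The two
types were arbitrary, so $C$ is separable.
\end{IEEEproof}

When $\rho>1$, stability keeps the FIFO load away from zero, and Step~1 is
no longer available. The conclusion then fails as well.

\begin{lemma}
\label{lem:heavy}
Let service be exponential and fix $\rho\in(1,2)$. On $I=[0,1]$ let
\[
C(\beta,w)=\int_0^\beta w^{m-s}\,ds .
\]
If $m$ is large enough, depending only on $\rho$, then $C$ is smooth and
non-separable, and $\xi$ is nondecreasing for every $\mu$ and all loads
$\rho_1,\rho_2<1$ with sum $\rho$.
\end{lemma}
\begin{IEEEproof}
Here $g_\beta(w)=w^k$ with $k=m-\beta$. So $C$ is smooth and non-separable
for $m\geq2$. Since $L_\beta(z)$ is a positive multiple of $z^{-k}$,
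\eqref{eq:GammaL} shows that $\Gamma(\beta,x)$ has the sign of
\[
\E Q^k-\rho_2/\rho_1,\qquad\text{where }Q=(1-\rho_2)/Z_x .
\]
We claim that there is $k_0\geq1$, depending only on $\rho$, such that
\begin{equation}
\label{eq:claim}
k\geq k_0\ \text{ and }\ \E Q^k\geq\rho_2/\rho_1
\quad\Longrightarrow\quad\E[Q^k\log Q]\geq0 .
\end{equation}
The last expectation is the derivative of the convex function
$k\mapsto\E Q^k$. So for $m\geq k_0+1$, the claim shows that
$\Gamma(\beta,x)\geq0$ implies $\Gamma(\beta',x)\geq0$ for all
$\beta'<\beta$. If $\xi(\beta)<\rho_1$, we apply this at $x=\xi(\beta)$ and
get $\xi(\beta')\leq\xi(\beta)$. If $\xi(\beta)=\rho_1$, that inequality is
trivial.

To prove \eqref{eq:claim}, write $Y=Q^k$. If $\rho_2\geq\rho_1$, then
$\E Y\geq1$, and Jensen's inequality gives $\E[Y\log Y]\geq0$. Now let
$\rho_2<\rho_1$ and put $\theta=\rho-1$. Then $\theta<\rho_2<\rho/2$, and
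$\E Y>\theta$. Choose $\eta\in(0,1)$ with
$\eta(1+|\log\eta|)\leq\theta/2$. The function $t\log t-t$ is at least
$-\theta/2$ on $(0,\eta]$, at least $-1$ on $(\eta,e)$, and nonnegative on
$[e,\infty)$. Therefore
\[
\E[Y\log Y]\geq\theta/2-\Prob(\eta<Y<e).
\]
On the last event, $Z_x$ lies between $(1-\rho_2)e^{-1/k}$ and
$(1-\rho_2)\eta^{-1/k}$. This interval has length $O(1/k)$. For large $k$ it
lies in a compact subset of $(0,1)$ that depends only on $\rho$, so the
probability is zero if $x=0$. If $x>0$, the density \eqref{eq:Z} at a point
$r<1$ is at most $1/(\pi r^2\sqrt x)$, and it vanishes unless
$\sqrt x\geq1-\sqrt r$. It is thus at most $1/(\pi r^2(1-\sqrt r))$. Hence
the probability is $O(1/k)$, uniformly in $x$ and in the loads. This proves
\eqref{eq:claim}.
\end{IEEEproof}

These four lemmas give our main result.

\begin{theorem}
\label{thm:main}
The following statements hold.
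\begin{enumerate}
\item If $C$ is admissible and separable, then every equilibrium routing is
a two-threshold routing, for all $\lambda$, $G$, $F$ and $c$.
\item Let $C$ be smooth and not separable. Fix $\rho\in(0,1]$ and
$\epsilon\in(0,1)$. Then there are a rate $\mu$, a price $c>0$, an interval
$[a,b]\subseteq I$ and an interval $J\subset(a,b)$ of positive length such
that the following holds with exponential service and $\lambda=\rho\mu$. For
every Borel set $A\subseteq J$ of positive measure there is a density $f$ on
$[a,b]$, bounded away from $0$ and $\infty$, for which the equilibrium
routing exists, is unique, and satisfies
\[
p\geq1-\epsilon\ \text{ on }A,\qquad p=0\ \text{ outside }A.
\]
\item For every $\rho\in(1,2)$ there is a smooth non-separable cost such
that, with exponential service and $\lambda=\rho\mu$, every equilibrium
routing is a two-threshold routing, for all $\mu$, $F$ and $c$.
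\end{enumerate}
\end{theorem}
\begin{IEEEproof}
If $\rho_1=0$, then $p\equiv1$ is a two-threshold routing, so in parts 1 and
3 we may assume $\rho_1>0$. For a separable cost, the functions
$\Gamma(\beta,\cdot)$ are positive multiples of one another. Hence $\xi$ is
constant, and Lemma~\ref{lem:up} gives part~1. Part~3 follows from
Lemmas~\ref{lem:heavy} and~\ref{lem:up}.

For part~2, Lemma~\ref{lem:rigid} provides a rate $\mu$ and loads
$0<\rho_2\leq\rho_1<1$ for which $\xi$ fails to be nondecreasing. The
substitution $r=1+x-2\sqrt x\cos\omega$ in \eqref{eq:Z} gives
\[
\E L_\beta(\mu Z_x)=\frac{2(1-x)}{\pi}\int_0^\pi
\frac{L_\beta(\mu r)}{r^2}\sin^2\omega\,d\omega .
\]
Since $C$ is smooth, $\Gamma$ is therefore continuously differentiable for
$0<x<\rho_1$. Also $\partial\Gamma/\partial x>0$ by Lemma~\ref{lem:waits}.
By the implicit function theorem, $\xi$ is continuously differentiable
wherever $0<\xi<\rho_1$.

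As $\xi$ is continuous and not nondecreasing, there is an interval on which
it stays in $(0,\rho_1)$ and ends lower than it starts. The mean value
theorem gives a point of this interval with $\xi'<0$. A small interval
$[a,b]$ around that point meets the hypotheses of Lemma~\ref{lem:down}.
Choose $J\subset(a,b)$ with $|J|\max_{[a,b]}|\xi'|\leq\epsilon\rho_2$. Then
the routing \eqref{eq:pA} is at least $1-\epsilon$ on $A$. It is the only
equilibrium routing by Lemma~\ref{lem:unique}.
\end{IEEEproof}

\begin{remark}
If $A$ is a union of $n$ disjoint closed intervals, then $f$ is piecewise
continuous and the routing in part~2 has $2n$ thresholds. At each of them
$p$ jumps between $0$ and a value of at least $1-\epsilon$. This applies,
for instance, to the convex cost $\beta w+\delta\beta^2w^2$ on
$I=[0,\infty)$, however small $\delta>0$ may be.
\end{remark}

\begin{remark}
Parts 1 and 3 are not vacuous. For every $F$, some price gives an
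equilibrium with $a<\beta_1<\beta_2<b$. To see this, take equal loads and
let $p$ be the indicator of an interval $[\beta_1,\beta_2]$ of $F$-measure
$1/2$. By Lemma~\ref{lem:waits}, $\Delta(\beta_2)-\Delta(\beta_1)$ is
positive when $\beta_1=a$ and negative when $\beta_2=b$. So it vanishes for
an intermediate interval, which must contain a point where $x_p=\xi$. Since
$\xi$ is nondecreasing, $\Delta$ is nondecreasing before this point and
nonincreasing after it. The price \eqref{eq:price} is then positive and
yields \eqref{eq:wardrop}.
\end{remark}

\section{Characterizing the Equilibrium Routing Functions}
\label{sec:routing}

In Theorem~\ref{thm:main} the cost is given and the system is chosen. Also,
the types in $J$ are indifferent between the servers, as are the FIFO users
in \cite{Bodas16}. We now fix $\lambda$, $G$, $F$ and $c>0$, and ask which
routing functions arise from some admissible cost. We shall see that many
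thresholds also occur with strict preferences.

For loads $\rho_1,\rho_2\in(0,1)$ with sum $\rho$, define
\[
x_-=\sup\{x\in[0,\rho_1]:W_1(x)\lst W_2\},\qquad
x_+=\inf\{x\in[0,\rho_1]:W_2\lst W_1(x)\},
\]
with $\sup\emptyset=0$ and $\inf\emptyset=\rho_1$. We first evaluate these
numbers in some cases.

\begin{lemma}
\label{lem:band}
If $\rho_2<\rho_1$ then $x_-=0$, and if $\rho_2>\rho_1$ then $x_+=\rho_1$.
Further,
\begin{enumerate}
\item for exponential service and $\rho_2\geq\rho_1$, we have
$x_-=\min\{\rho_1,(1-\sqrt{1-\rho_2})^2\}$ and $x_+=\rho_1$;
\item for lognormal service and $\rho_2>\rho_1$, we have $x_-=0$ and
$x_+=\rho_1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first sentence follows from $\Prob(W_1(x)>0)=\rho_1$ and
$\Prob(W_2>0)=\rho_2$.

For part~1 we compare the tails in \eqref{eq:tails}. If
$(1-\sqrt x)^2\geq1-\rho_2$, then $Z_x\geq1-\rho_2$, and so
$W_1(x)\lst W_2$. Otherwise $\Prob(Z_x<1-\rho_2)>0$, and the tail of
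$W_1(x)$ is the larger one for large $t$. This gives $x_-$. If
$x<\rho_1=\rho_2$, then $\E Z_x=1-x>1-\rho_2$, and the tail of $W_1(x)$ is
the smaller one for small $t>0$. So $x_+=\rho_1$ in this case too.

For part~2 we use the theorem of Pakes \cite{Pakes75}: if $R_1$ is
subexponential, then
$\Prob(W_2>t)\sim\frac{\rho_2}{1-\rho_2}\Prob(R_1>t)$ as $t\to\infty$. For
lognormal service, $R_1$ is subexponential \cite[Sec.~1.4]{EKM97}. Let $x>0$
and $\theta\in(1-x,1)$. By \eqref{eq:waits},
\[
\Prob(W_1(x)>t)\geq\rho_1\Prob(R_1>\theta t)\,\Prob(T_x(\theta t)>t).
\]
The last factor tends to $1$, since $T_x(v)/v\to1/(1-x)$ by the law of large
numbers. For the lognormal tail, l'H\^opital's rule gives
$\Prob(R_1>\theta t)/\Prob(R_1>t)\to\infty$. So $W_1(x)\lst W_2$ fails for
every $x>0$.
\end{IEEEproof}

\begin{theorem}
\label{thm:routing}
Fix $\lambda$, $G$, $F$ and $c>0$, and let $p$ be a routing function with
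loads $\rho_1,\rho_2\in(0,1)$.
\begin{enumerate}
\item If $p$ is an equilibrium routing for some admissible cost, then
$p(\beta)=0$ for almost every $\beta$ with $\rho F(\beta)<\rho_1-x_+$ or
$\rho(1-F(\beta))<x_-$.
\item Conversely, suppose that $p$ vanishes outside an interval
$[\beta_1,\beta_2]$ with
\begin{equation}
\label{eq:strict}
\rho F(\beta_1)>\rho_1-x_+,\qquad\rho(1-F(\beta_2))>x_- .
\end{equation}
Then $p$ is the unique equilibrium routing for some admissible cost on
$I=[a,b]$. If $p$ is the indicator of a finite union of intervals, the cost
can be chosen so that every type other than their endpoints strictly prefers
the server that it uses.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Since $\Gamma$ is strictly increasing in $x$, every admissible cost has
$\Gamma(\beta,x)<0$ for $x<x_-$ and $\Gamma(\beta,x)>0$ for $x>x_+$.

Suppose that $x_->0$. The set $\{x_p<x_-\}$ is an interval $(\beta^*,b]$
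with $x_p(\beta^*)=x_-$, and $\Delta$ is strictly decreasing on it. If
$\Delta(\beta^*)>0$, then $p=1$ just to the right of $\beta^*$. This keeps
$x_p$ equal to $x_-$ there, which is impossible. So $\Delta<0$ and $p=0$ on
$(\beta^*,b]$. This interval contains every $\beta$ with
$\rho(1-F(\beta))<x_-$, because $x_p(\beta)\leq\rho(1-F(\beta))$.

Similarly, if $x_+<\rho_1$, then $\{x_p>x_+\}$ is an interval $[a,\beta_*)$
on which $\Delta$ is strictly increasing. If $\Delta(\beta_*)>0$, then $x_p$
would equal $x_+$ just to the left of $\beta_*$. So $p=0$ on $[a,\beta_*)$.
Since $x_p(\beta)\geq\rho_1-\rho F(\beta)$, part~1 follows.

For part~2, condition \eqref{eq:strict} gives $a<\beta_1<\beta_2<b$,
$x_p(\beta_1)<x_+$ and $x_p(\beta_2)>x_-$. By the last inequality, there is
$t\geq0$ with $\Prob(W_1(x_p(\beta_2))>t)>\Prob(W_2>t)$. Let
\[
g^+(w)=\min\{1,n\max(w-t,0)\}+w/n,\qquad
\gamma^+(x)=\E g^+(W_1(x))-\E g^+(W_2).
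\]
For large $n$ we have $\gamma^+(x_p(\beta_2))>0$. In the same way,
$x_p(\beta_1)<x_+$ yields a function $g^-$ of this form whose corresponding
difference satisfies $\gamma^-(x_p(\beta_1))<0$. Both $\gamma^+$ and
$\gamma^-$ are continuous and strictly increasing. Hence
\[
\gamma^-(x_p(\beta))<0<\gamma^+(x_p(\beta)),\qquad
\beta_1\leq\beta\leq\beta_2 .
\]

Choose a continuously differentiable function $\delta$ on
$[\beta_1,\beta_2]$ that vanishes, with its derivative, at both ends. We
require that $\delta>0$ only where $p=1$, and $\delta<0$ only where $p=0$.
The choice $\delta\equiv0$ is always allowed. After $\delta$ is multiplied
by a small positive constant, the continuous function
\[
\alpha(\beta)=\frac{\delta'(\beta)-\gamma^-(x_p(\beta))}
{\gamma^+(x_p(\beta))-\gamma^-(x_p(\beta))}
\]
takes values in $(0,1)$. Extend it continuously to $[a,b]$ by constants. For
$\kappa>0$ define
\[
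C(\beta,w)=\kappa\int_a^\beta
\big[\alpha(s)g^+(w)+(1-\alpha(s))g^-(w)\big]ds .
\]
This cost is admissible, and $\Gamma(\beta,x_p(\beta))=\kappa\delta'(\beta)$
on $[\beta_1,\beta_2]$. For $\beta<\beta_1$ we have
$\alpha(\beta)=\alpha(\beta_1)$ and $x_p(\beta)>x_p(\beta_1)$, so
$\Gamma(\beta,x_p(\beta))>0$. Likewise, it is negative for $\beta>\beta_2$.

Since $\Delta(a)=-c<0$, we can choose $\kappa$ so that $\Delta(\beta_1)=0$.
Then $\Delta=\kappa\delta$ on $[\beta_1,\beta_2]$ and $\Delta<0$ elsewhere.
By Lemmas~\ref{lem:eq} and~\ref{lem:unique}, $p$ is the unique equilibrium
routing.

Finally, let $p$ be the indicator of a finite union of intervals. Shrink
$[\beta_1,\beta_2]$ to the smallest interval containing them, which
preserves \eqref{eq:strict}. Take $\delta$ positive inside each interval and
negative inside each gap. Then $\Delta$ vanishes only at the endpoints.
\end{IEEEproof}

\begin{remark}
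For lognormal service, consider any routing function that keeps both queues
stable, sends a strict majority to the FIFO server, and vanishes near $a$
and $b$. By Lemma~\ref{lem:band} and Theorem~\ref{thm:routing}, it is the
unique equilibrium routing for some admissible cost, at any prescribed
positive price.
\end{remark}

The following example shows that the departure from two thresholds can be
large even for a familiar cost.

\textbf{Example:} Take $\lambda=4$ and exponential service with $\mu=5$,
which are the rates used in \cite{Bodas16}, and let $\rho_1=\rho_2=0.4$.
Suppose that each customer pays one unit per unit of waiting time and
discounts at her own rate $1/\beta$. Thus
\[
C(\beta,w)=\int_0^we^{-t/\beta}\,dt,\qquad\beta\in I=(0,\infty).
\]
This cost is smooth, and $L_\beta(z)=(1+\beta z)^{-2}$. With
$M=(1+5\beta Z_x)^{-1}$ and $m=(1+3\beta)^{-1}$, we have
\[
\Gamma=0.4\,(\E M^2-m^2),\qquad
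\beta\frac{\partial\Gamma}{\partial\beta}=0.8\,(\E M^3-m^3)-2\Gamma .
\]
The root $x=\xi(\beta)$ is interior by Lemma~\ref{lem:waits}. At this root
$\E M^2=m^2$, so Jensen's inequality gives $\E M^3>m^3$. Hence $\xi'<0$
everywhere, and Lemma~\ref{lem:down} applies to every compact interval
$J\subset(0,\infty)$.

As $\beta\to0$, the root tends to the solution of $5\E Z_x=3$, which is
$0.4$. As $\beta\to\infty$, it tends to the solution of
$(1+x)/(1-x)^4=25/9$, which is about $0.191$. For a wide $J$, the bidders in
$J$ therefore have a load above $0.2$. So more than half of all bidders can
have types that lie between those of FIFO users. Under a two-threshold
routing there are no such bidders.

For the same system, Lemma~\ref{lem:band} gives $x_+=\rho_1$ and
$x_-/\rho=(1-\sqrt{0.6})^2/0.8\approx0.0635$. Thus, when the market is
evenly split, about the top $6.35\%$ of the customers bid under every
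admissible cost. The FIFO half of the market can be placed in any way among
the remaining customers, provided that it avoids an arbitrarily small margin
at each end.

\section{Discussion}

A separable cost lets all types measure the type-dependent part of a random
wait by the same number $\E g(W)$. The FIFO queue then corresponds to a
single position in the HBF queue, and it attracts one block of types. For
any other smooth cost the corresponding position depends on the type, and
Lemma~\ref{lem:rigid} shows that it must move in the wrong direction in some
exponential system. Among smooth costs, separability is therefore the exact
condition under which the structure found in \cite{Bodas16} holds for all
systems and type distributions.

Several questions remain. Theorem~\ref{thm:main} lets the service rate depend
on the cost. It does not list the costs that guarantee two thresholds for
one fixed service distribution, or at a fixed $\rho>1$.
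Theorem~\ref{thm:routing} leaves open the cases of equality in
\eqref{eq:strict}. Finally, it was observed in \cite{Bodas16} that with
linear costs FIFO may be replaced by processor sharing or by last-come,
first-served. With nonlinear costs the discipline changes $\Gamma$, and we
do not know whether separability is still necessary for these disciplines.

\end{document}
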